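# Sharp Limits of Context-aware Additive Noise for Linear Queries at High Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the records of a database are independent and that each falls into each of $k$ classes with probability at least $\alpha$. Linear queries then need less noise under pointwise maximal leakage (PML) than under differential privacy (DP). We determine how large this saving can be for additive noise whose guarantee holds at every database size, as the privacy parameter $\varepsilon$ tends to zero. For every workload and norm, the optimal error falls by a factor of at most
$$\frac{4}{(1+\sqrt{1-k\alpha})^2},$$
up to a correction that vanishes when the error is large compared with the sensitivity divided by $\varepsilon$. Histograms under maximum error attain this factor for every value of $k\alpha$ as $k\to\infty$. For mean squared error, the supremum of the saving over all workloads and all $\alpha$ tends to eight. For a fixed workload and $\alpha<1/k$, the bounds extend to arbitrary mechanisms on $n$ records when $1/\varepsilon\ll n\ll1/\varepsilon^2$.

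## I. Introduction

A data curator often knows something about the distribution of the records it holds. *Differential privacy* (DP) [1] makes no use of this knowledge, whereas *pointwise maximal leakage* (PML) [2] does. The two can be compared at the same parameter, because $\varepsilon$-DP is equivalent to a per-record PML bound of $\varepsilon$ under all product priors [3].

Saeidian et al. [4] restricted the priors so that each of the $k$ classes has probability at least $\alpha$. For histograms and small $\varepsilon$, this allows the Laplace scale to be multiplied by about $1-\alpha$. Zhao, Saeidian and Oechtering [5] studied the Laplace mechanism on general linear workloads under the same assumption. They proposed designing mechanisms directly for PML, in particular matrix mechanisms [6], in the hope of larger savings.

In this paper, we bound what such designs can save. Write $\lambda=1-k\alpha$. An elementary conversion from PML to DP bounds the high-privacy saving in error by $1/\lambda$. This says nothing as the prior approaches the uniform distribution, where context is most useful. We replace it by
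$$G(\lambda):=\frac{4}{(1+\sqrt\lambda)^2},$$
up to a correction described below, and show that no smaller function is possible.

Besides [4], [5], the closest work is that of Grosse et al. [7], [8], who study the same prior class for a single record. They bound the contraction of total variation by $(e^\varepsilon-1)/(1+\lambda e^\varepsilon)$ [7]. For small $\varepsilon$ this is $2/(1+\lambda)$ times the DP value. We find that this smaller factor limits symmetric noise, but that skewed noise can exceed it. Skewed exponential noise has been used before in one-sided and asymmetric DP [9], [10]. Noiseless privacy [11] exploits a different resource, the randomness of the other records in a large database. Our bounds do not cover that regime.

Several of our tools have earlier sources. Describing private noise through a convex body follows Hardt and Talwar [12], and averaging a general mechanism to obtain additive noise follows [13]. The value $G(0)=4$ is an analogue of the Rogers–Shephard inequality [14]. Our main proof borrows from the transport proof of the isoperimetric inequality (see [15]). It also combines Legendre transforms with convexity of the matrix inverse, as in [16], [17].

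**Contributions and Outline.** Theorems 1–3 concern additive noise that is private for every database size, which is the form of guarantee sought in [4], [5].

- Theorem 1 expresses the optimal error at small $\varepsilon$ through one convex body, with a relative error that is uniform over workloads and norms.
- Theorem 2, our main result, bounds the limiting saving by $G(\lambda)$ plus a correction. The correction vanishes when the error is large compared with the sensitivity divided by $\varepsilon$.
- Theorem 3 and Corollary 1 show that the whole curve $G$ is attained under maximum error as $k\to\infty$. They also give the constant eight for mean squared error.
- Theorem 4 extends the bounds to all mechanisms when the workload is fixed, $\alpha<1/k$, and $1/\varepsilon\ll n\ll1/\varepsilon^2$.

## II. Preliminaries

### A. Notation

Logarithms are natural, $[k]=\{1,\dots,k\}$, and $x_+=\max\{x,0\}$. Sums and differences of sets are taken elementwise. The symbols $\preceq$ and $\succ$ refer to the positive semidefinite order. A *test function* is a nonnegative smooth function with compact support.

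We fix an arbitrary norm $\|\cdot\|$ on $\mathbb R^m$ and measure error by
$$\operatorname{rms}(Z):=(\mathbb E\|Z\|^2)^{1/2}.$$

### B. Pointwise Maximal Leakage and Differential Privacy

A database consists of records $D_1,\dots,D_n\in[k]$, where $n$ is public. For $\alpha\in(0,1/k]$, let $\mathcal Q_\alpha$ be the set of product distributions with $P(D_i=j)\ge\alpha$ for all $i,j$.

**Definition 1.** A mechanism with output $Y$ is *$(\varepsilon,\alpha)$-private* if
$$P(Y\in A\mid D_i=r)\le e^\varepsilon P(Y\in A)$$
for all $P\in\mathcal Q_\alpha$, all $i,r$, and all events $A$. We call it $(\varepsilon,0)$-private if it satisfies $\varepsilon$-DP under replacement of one record.

For $\alpha>0$, this says that the PML $\ell(D_i\to y)$ is at most $\varepsilon$ for almost every $y$, as in [5].

### C. Linear Queries

Let $X$ be the histogram of the database. A workload $W\in\mathbb R^{m\times k}$ has columns $w_1,\dots,w_k$, not all equal, and sensitivity $\Delta:=\max_{i,j}\|w_i-w_j\|$. Since $n$ is public, we may translate the columns so that $\sum_jw_j=0$. Put
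$$K:=\operatorname{conv}\{w_1,\dots,w_k\},\qquad K_\lambda:=K-\lambda K,\qquad \lambda=1-k\alpha .$$
Since $0\in K$, we have $K\subseteq K_\lambda\subseteq K_1$ and $\lambda K_1\subseteq K_\lambda$. Every vector in $K_1$ has norm at most $\Delta$.

An *additive* mechanism releases $Y=WX+N$, with $N$ independent of $X$. Let $\mathcal E_\alpha=\mathcal E_\alpha(W,\varepsilon)$ be the infimum of $\operatorname{rms}(N)$ over all $N$ that make this mechanism $(\varepsilon,\alpha)$-private for every $n$. The *saving* is $\mathcal E_0/\mathcal E_\alpha$.

The other records only add an independent vector to $Y$, so privacy for every $n$ is equivalent to privacy for $n=1$. After a translation, that condition reads
$$\mathbb E\phi(N+v_r)\le e^\varepsilon\sum_jp_j\,\mathbb E\phi(N+v_j),\qquad v_j:=w_j-Wp, \tag{1}$$
for all test functions $\phi$, all $r$, and all probability vectors $p$ with entries at least $\alpha$. Note that $\sum_jp_jv_j=0$. As $p$ varies, $Wp$ ranges over $\lambda K$, so the convex hull of all the vectors $v_r$ is $K_\lambda$.

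### D. Admissible Noise

**Definition 2.** Let $L$ be a compact convex set containing $0$. A random vector $Z$ is *$L$-admissible* if
$$P(Z+tv\in A)\le e^tP(Z\in A)$$
for all $v\in L$, $t\ge0$ and Borel sets $A$. Let $\rho(L)$ be the infimum of $\operatorname{rms}(Z)$ over such $Z$.

Laplace noise shows that $\rho(L)$ is finite. The function $\rho$ is monotone under inclusion, and $\rho(sL)=|s|\rho(L)$. In particular $\rho(K_1)\le\rho(K_\lambda)/\lambda$ for $\lambda>0$, which is the elementary bound from the introduction. Adding an independent vector preserves admissibility.

**Lemma 1.**

(i) $Z$ is $L$-admissible if and only if
$$\mathbb E\langle\nabla\phi(Z),v\rangle\le\mathbb E\phi(Z) \tag{2}$$
for all test functions $\phi$ and all $v\in L$. It suffices to check this on a set whose convex hull is $L$.

(ii) $\sqrt{\rho(L+L')}\le\sqrt{\rho(L)}+\sqrt{\rho(L')}$.

(iii) $\rho(K_1)\le\frac4{1+\lambda}\rho(K_\lambda)$. For the Euclidean norm, $4$ can be replaced by $\sqrt8$.

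(iv) If $K$ contains $s\ge2$ points at pairwise distance at least $d>0$, then $\rho(K_\lambda)\ge\frac d5\log\frac{3s}4$.

*Proof.* (i) Let $u(t)=\mathbb E\phi(Z+tv)$. Admissibility says that $u(t)\le e^tu(0)$, which implies (2). Conversely, applying (2) to translates of $\phi$ gives $u'\le u$. The last claim holds because (2) is linear in $v$.

(ii) Let $Z,Z'$ be independent and admissible for $L,L'$ respectively, and let $0<t<1$. Then $Z/t+Z'/(1-t)$ is admissible for both $L/t$ and $L'/(1-t)$. By (i), it is admissible for $L+L'$. Apply the triangle inequality and optimize over $t$.

(iii) If $Z,Z'$ are independent copies of a $K_\lambda$-admissible vector, then $Z-Z'$ is admissible for $\frac12(K_\lambda-K_\lambda)=\frac{1+\lambda}2K_1$. Its error is at most $2\operatorname{rms}(Z)$, and at most $\sqrt2\operatorname{rms}(Z)$ in the Euclidean case.

(iv) Let $Z$ be $K$-admissible with error $\sigma$, which is necessarily positive. The closed ball of radius $2\sigma$ has probability at least $3/4$. Its translates by $5\sigma/d$ times the given points are disjoint, and each has probability at least $\frac34e^{-5\sigma/d}$. These $s$ probabilities sum to at most one. ∎

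If $Z$ has a smooth density $f$, then (2) is equivalent to
$$-\langle\nabla f(y),v\rangle\le f(y)\quad\text{for all }y\in\mathbb R^m,\ v\in L. \tag{3}$$
Adding a small Gaussian vector makes the density smooth and positive, at an arbitrarily small cost in error.

## III. Limits of Linear Query Release under Pointwise Maximal Leakage

### A. Theoretical Analysis

We first relate the optimal error to $K_\lambda$. The estimate does not depend on $m$ or $k$, so the workload may grow while $\varepsilon$ stays fixed.

**Theorem 1.** For every workload, every norm, every $\alpha\in[0,1/k]$ and $0<\varepsilon\le10^{-3}$,
$$|\varepsilon\,\mathcal E_\alpha-\rho(K_\lambda)|\le13\,\varepsilon^{1/3}\rho(K_\lambda).$$

*Proof.* See Appendix B. ∎

Thus the saving tends to $\rho(K_1)/\rho(K_\lambda)$ as $\varepsilon\to0$. Lemma 1(iii) bounds this ratio by subtracting independent copies of the noise, which is wasteful when $\lambda>0$. For the sharp bound, we represent the noise by a convex function and symmetrize that function instead.

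**Theorem 2.** Let $K\subset\mathbb R^m$ be a polytope containing $0$, with diameter $\Delta>0$ in an arbitrary norm. For every $\lambda\in[0,1]$,
$$\sqrt{\rho(K-K)}\le\frac2{1+\sqrt\lambda}\sqrt{\rho(K-\lambda K)}+4\sqrt\Delta. \tag{4}$$

*Proof.* Lemma 1(iii) covers $\lambda=0$, so let $\lambda>0$. We may assume that $K$ has nonempty interior. Otherwise, apply the result to $K+\eta[-1,1]^m$ and let $\eta\to0$, using monotonicity and Lemma 1(ii).

Let $\mathcal V$ be the vertex set of $K$. For $\beta>0$, define
$$H(\theta):=\frac1\beta\log\sum_{w\in\mathcal V}e^{\beta\langle\theta,w\rangle},\qquad H_\lambda(\theta):=H(\theta)+\lambda H(-\theta).$$
The gradient of $H$ is the mean of a distribution with full support on $\mathcal V$, and its Hessian is $\beta$ times the covariance. Hence $\nabla H_\lambda\in K_\lambda$ and $\nabla^2H\succ0$. For a function $\Phi$ with positive definite Hessian, put
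$$\mathcal L_\lambda\Phi:=\operatorname{tr}\big[\nabla^2H_\lambda\,(\nabla^2\Phi)^{-1}\big].$$

For $b>0$, the set $\Theta_b:=\{\theta:\langle\theta,v\rangle\le b\text{ for all }v\in K_1\}$ is compact, convex and symmetric. Call a pair of positive numbers $(R,c)$ *$\lambda$-feasible* if, for all $\beta,b>0$, there is a function $\Phi$, smooth on a neighborhood of $\Theta_b$, with
$$\nabla^2\Phi\succ0,\qquad\|\nabla\Phi\|\le R,\qquad\mathcal L_\lambda\Phi\le c\qquad\text{on }\Theta_b. \tag{5}$$
Lemmas 2 and 3 in Appendix A convert admissible noise into a feasible pair and back. They state that
$$\inf_{(R,c)\ \lambda\text{-feasible}}\sqrt{Rc}\le\sqrt{\rho(K_\lambda)}+\sqrt{\pi\Delta/2}, \tag{6}$$
$$\sqrt{\rho(K_1)}\le\inf_{(R,c)\ 1\text{-feasible}}\sqrt{Rc}+\sqrt{2\Delta}. \tag{7}$$

It remains to pass from $\lambda$-feasible pairs to $1$-feasible pairs. Let $\Phi$ satisfy (5), and set
$$\widetilde\Phi(\theta):=\Phi(\theta)+\Phi(-\theta).$$
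Its Hessian is positive definite, and $\|\nabla\widetilde\Phi\|\le2R$.

Let $t=1/(1+\sqrt\lambda)$, so that $(1-t)^2=\lambda t^2$. For $M,M'\succ0$, convexity of the matrix inverse, applied to $M/t$ and $M'/(1-t)$, gives
$$(M+M')^{-1}\preceq t^2\big(M^{-1}+\lambda M'^{-1}\big). \tag{8}$$
Fix $\theta\in\Theta_b$, and write $M_\pm=(\nabla^2\Phi)(\pm\theta)$ and $A_\pm=(\nabla^2H)(\pm\theta)$. We use (8) in one order against $A_+$ and in the opposite order against $A_-$:
$$\begin{aligned}
\mathcal L_1\widetilde\Phi(\theta)&=\operatorname{tr}\big[(A_++A_-)(M_++M_-)^{-1}\big]\\
&\le t^2\operatorname{tr}\big[A_+(M_+^{-1}+\lambda M_-^{-1})+A_-(M_-^{-1}+\lambda M_+^{-1})\big]\\
&=t^2\big(\mathcal L_\lambda\Phi(\theta)+\mathcal L_\lambda\Phi(-\theta)\big)\le2t^2c .
\end{aligned}$$
Hence $(2R,2t^2c)$ is $1$-feasible. By (6), (7) and $t\le1$,
$$\sqrt{\rho(K_1)}\le2t\sqrt{\rho(K_\lambda)}+(\sqrt{2\pi}+\sqrt2)\sqrt\Delta .$$
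Since $\sqrt{2\pi}+\sqrt2<4$, this proves (4). ∎

To show that the coefficient in (4) is best possible, we need good PML noise together with a lower bound on all DP noise.

**Theorem 3.** Let $W$ be the histogram workload $I_k$ with centered columns, and let $\lambda\in[0,1]$.

(i) In the $\ell_\infty$ norm,
$$\rho(K_1)\ge2\log k-3,\qquad\rho(K_\lambda)\le(1+\sqrt\lambda)^2\big(\tfrac12\log k+3\big).$$

(ii) In the Euclidean norm, $\rho(K_1)\ge\sqrt{8k-4}-2$ and $\rho(K_0)\le\sqrt{k-1}$.

*Proof.* See Appendix C. ∎

**Corollary 1.** Let $0<\varepsilon\le10^{-4}$. The following hold with absolute implied constants.

(i) For every workload, norm and $\alpha\in[0,1/k]$,
$$\frac{\mathcal E_0}{\mathcal E_\alpha}\le\big(1+O(\varepsilon^{1/3})\big)\left(\sqrt{G(\lambda)}+4\sqrt{\frac{\Delta}{\varepsilon\mathcal E_\alpha}}\right)^2 .$$

(ii) Let $k\ge2$ and $\alpha\in[0,1/k]$. In the $\ell_\infty$ norm, the supremum over all $0/1$ workloads with $k$ distinct columns satisfies
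$$\sup_W\frac{\mathcal E_0}{\mathcal E_\alpha}=\frac4{(1+\sqrt{1-k\alpha})^2}+O\Big(\varepsilon^{1/3}+\frac1{\sqrt{\log k}}\Big).$$

(iii) In the Euclidean norm, $\sup_{k,W,\alpha}\mathcal E_0^2/\mathcal E_\alpha^2=8+O(\varepsilon^{1/3})$.

*Proof.* Theorem 1 lets us replace $\varepsilon\mathcal E_\alpha$ by $\rho(K_\lambda)$, and $\varepsilon\mathcal E_0$ by $\rho(K_1)$, at the cost of factors $1+O(\varepsilon^{1/3})$. Part (i) is then (4).

In (ii), the columns are at pairwise distance $\Delta=1$, so Lemma 1(iv) gives $\rho(K_\lambda)\ge\frac15\log(3k/4)$. The upper bound follows from (4), and the lower bound from Theorem 3(i).

In (iii), the upper bound is Lemma 1(iii). For the lower bound, take $\alpha=1/k$ and let $k\to\infty$ in Theorem 3(ii). ∎

Next, we allow noise that depends on the data and on $n$. Let $\mathcal R_\alpha(n,\varepsilon)$ be the infimum of $\operatorname{rms}(Y-Wx)$ on the worst database, over all mechanisms that are $(\varepsilon,\alpha)$-private for this particular $n$.

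**Theorem 4.** Fix a workload, a norm and $\alpha\in[0,1/k)$. If $\varepsilon\to0$, $n\varepsilon\to\infty$ and $n\varepsilon^2\to0$, then
$$\varepsilon\,\mathcal R_\alpha(n,\varepsilon)\to\rho(K_\lambda).$$
In particular, $\mathcal R_0/\mathcal R_\alpha$ tends to the ratio $\rho(K_1)/\rho(K_\lambda)$ bounded in Theorem 2.

*Proof.* See Appendix D. ∎

**Remark 1.**

(i) Symmetric noise improves on $\mathcal E_0$ by a factor of at most $2/(1+\lambda)+O(\varepsilon^{1/3})$, as shown at the end of Appendix B. This covers the Laplace mechanism and Laplace matrix mechanisms with unbiased linear reconstruction, when they are calibrated for every $n$.

(ii) Some restriction on $\varepsilon$ is necessary. As noted in [5], no noise is needed once $\varepsilon\ge\log(1/\alpha)$, so the saving is then infinite. We have not optimized the constants in Theorem 1, which is informative only for very small $\varepsilon$.

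(iii) The condition $n\varepsilon^2\to0$ in Theorem 4 says that the fluctuations of the other records, of order $\sqrt n$, are small compared with the noise.

### B. Numerical Evaluations

The table evaluates the closed-form bounds on the saving as $\varepsilon\to0$. The last row is the exact supremum in Corollary 1(ii) as $k\to\infty$.

| $k\alpha$ | 0.25 | 0.5 | 0.75 | 0.9 | 1 |
|---|---|---|---|---|---|
| Elementary bound $1/\lambda$ | 1.333 | 2 | 4 | 10 | $\infty$ |
| Bound for symmetric noise $2/(1+\lambda)$ | 1.143 | 1.333 | 1.6 | 1.818 | 2 |
| Sharp bound $G(\lambda)$ | 1.149 | 1.373 | 1.778 | 2.309 | 4 |

Recalibrating the Laplace mechanism for a histogram saves a factor of $1/(1-\alpha)$ at high privacy [4], which tends to one as $k$ grows. With skewed noise, the same workload attains the last row.

## IV. Conclusions and Future Work

At high privacy, a lower bound on the class probabilities saves only a constant factor in additive noise that is valid for every database size. When the error is large compared with $\Delta/\varepsilon$, the largest saving over workloads and norms is $4/(1+\sqrt{1-k\alpha})^2$.

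We do not know whether the term $4\sqrt\Delta$ in (4) can be removed when $0<\lambda<1$. For mean squared error, we found the largest saving over all $\alpha$, but its exact value at each intermediate $k\alpha$ remains open.

## Appendix A. Auxiliary Lemmas for Proof of Theorem 2

We keep the assumptions and notation of the proof of Theorem 2. We use the following form of the theorems of Brenier and Caffarelli [18, Thm. 1 and Rem. 4], which is elementary for $m=1$.

**Fact.** Let $O,O'\subset\mathbb R^m$ be bounded open convex sets, each with a smooth probability density bounded away from $0$ and $\infty$. Then there is a smooth $\Psi$ on $O$ with $\nabla^2\Psi\succ0$ such that $\nabla\Psi$ is a diffeomorphism from $O$ onto $O'$ carrying the first distribution to the second.

**Lemma 2.** Inequality (6) holds.

*Proof.* Let $Z$ be $K_\lambda$-admissible, with finite error $\sigma$ and a smooth positive density $f$. Let $B_R=\{y:\|y\|<R\}$, and put
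$$F(R):=\int_{B_R}f=R^m\int_{B_1}f(Ry)\,dy,\qquad c(R):=1+\Delta\frac{F'(R)}{F(R)} .$$
The function $F$ is smooth and positive for $R>0$.

*Step 1: choosing the radius.* Let $\kappa=\inf_{R>0}Rc(R)$. We claim that
$$\sqrt\kappa\le\sqrt\sigma+\sqrt{\pi\Delta/2}. \tag{9}$$
Assume $\kappa>0$. For $0<s\le\kappa$, the bound $sc(s)\ge\kappa$ gives $(\log F)'(s)\ge(\kappa-s)/(\kappa\Delta)$. Integrating up to $\kappa$ yields $F(s)\le e^{-(\kappa-s)^2/(2\kappa\Delta)}$. Therefore
$$\sigma\ge\mathbb E\|Z\|\ge\int_0^\kappa(1-F(s))\,ds\ge\kappa-\sqrt{\pi\kappa\Delta/2},$$
which implies (9). It now suffices to show that $(R,c)$ is $\lambda$-feasible whenever $c>c(R)$.

*Step 2: a bound on average divergence.* Let $v:B_R\to K_\lambda$ be smooth, with $\operatorname{div}v\ge0$. The cutoff $\chi(y)=\min\{1,(R-\eta-\|y\|)_+/\eta\}$ has compact support in $B_R$. It satisfies $|\langle\nabla\chi,v\rangle|\le\Delta/\eta$ almost everywhere. Integration by parts and (3) give
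$$\int\chi f\operatorname{div}v\le F(R)+\frac\Delta\eta\big(F(R-\eta)-F(R-2\eta)\big).$$
Letting $\eta\to0$ and applying Fatou's lemma, we obtain
$$\frac1{F(R)}\int_{B_R}f\operatorname{div}v\le c(R). \tag{10}$$

*Step 3: separation.* Fix $\beta,b>0$ and $c>c(R)$. Let $\mathcal F$ be the set of functions, smooth near $\Theta_b$, that satisfy the first two conditions in (5). This set is convex and contains a small multiple of $\langle\theta,\theta\rangle$. For each $\theta$, the map $\Phi\mapsto\mathcal L_\lambda\Phi(\theta)$ is convex. Hence
$$\mathcal C:=\{g\in C(\Theta_b):g>\mathcal L_\lambda\Phi\text{ on }\Theta_b\text{ for some }\Phi\in\mathcal F\}$$
is nonempty, open and convex.

If the constant function $c$ lies in $\mathcal C$, then (5) holds. Suppose it does not. The Hahn–Banach and Riesz theorems give a nonzero signed measure $\mu$ on $\Theta_b$ with $\int g\,d\mu\ge\int c\,d\mu$ for all $g\in\mathcal C$. Since $\mathcal C$ is closed under adding nonnegative functions, $\mu$ is nonnegative. Normalizing it to a probability measure, we get
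$$\int\mathcal L_\lambda\Phi\,d\mu\ge c\quad\text{for all }\Phi\in\mathcal F. \tag{11}$$

*Step 4: transport.* We construct a function that violates (11). Fix $\delta\in(0,1)$. By compactness and positive definiteness, there is a smooth probability density $\zeta$, supported in a small ball around $0$, such that
$$\nabla^2H_\lambda(\theta)\preceq(1+\delta)\nabla^2H_\lambda(\theta+z)\quad\text{for }\theta\in\Theta_b,\ z\in\operatorname{supp}\zeta. \tag{12}$$
Let $O$ be an open ball containing $\Theta_b+\operatorname{supp}\zeta$. Give it the density
$$q=(1-\delta)\,\mu*\zeta+\delta/\operatorname{vol}(O).$$
Let $\nabla\Psi$ be the map from the Fact that carries $q$ to the density $f/F(R)$ on $B_R$.

The field $v=\nabla H_\lambda\circ(\nabla\Psi)^{-1}$ takes values in $K_\lambda$. By the chain rule, $(\operatorname{div}v)\circ\nabla\Psi=\mathcal L_\lambda\Psi\ge0$. Thus (10) gives
$$\int_Oq\,\mathcal L_\lambda\Psi\le c(R).$$
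The function $\Phi(\theta)=\int\Psi(\theta+z)\zeta(z)\,dz$ belongs to $\mathcal F$. Jensen's inequality for the matrix inverse, followed by (12), gives
$$\mathcal L_\lambda\Phi(\theta)\le(1+\delta)\int\mathcal L_\lambda\Psi(\theta+z)\zeta(z)\,dz .$$
Consequently $\int\mathcal L_\lambda\Phi\,d\mu\le\frac{1+\delta}{1-\delta}c(R)$. For small $\delta$, this contradicts (11). ∎

**Lemma 3.** Inequality (7) holds.

*Proof.* Let $(R,c)$ be $1$-feasible. Fix $b>c$ and $0<\delta<(b-c)/2$, and take $\beta=2\log|\mathcal V|/\delta$. Convexity gives
$$\langle\nabla H_1(\theta),\theta\rangle\ge H_1(\theta)-H_1(0)\ge\max_{v\in K_1}\langle\theta,v\rangle-\delta. \tag{13}$$
Choose $\Phi$ as in (5) with $\lambda=1$. On the interior of $\Theta_b$, define
$$\Gamma(\theta):=\Phi(\theta)-\eta\sum_{w,w'\in\mathcal V}\log\big(b-\langle\theta,w-w'\rangle\big),$$
where $\eta>0$ is small enough that $\|\nabla\Gamma\|\le R+\delta$ on $\Theta_{b-\delta}$.

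We have $\nabla^2\Gamma\succeq\nabla^2\Phi\succ0$, and $\Gamma$ tends to infinity at the boundary. Its Legendre transform
$$U(y):=\max_\theta\{\langle\theta,y\rangle-\Gamma(\theta)\}$$
is therefore smooth on $\mathbb R^m$, with $\nabla U=(\nabla\Gamma)^{-1}$. Restricting the maximum to $\Theta_{b/2}$ shows that $U$ grows at least linearly. Let $V$ have density proportional to $e^{-U}$. Since $\nabla U\in\Theta_b$, condition (3) shows that $bV$ is $K_1$-admissible.

To bound its error, let $v=\nabla H_1\circ\nabla U$ and $\psi(y)=(\|y\|-R-\delta)_+$. Then
$$\|v\|\le\Delta,\qquad0\le\operatorname{div}v=(\mathcal L_1\Gamma)\circ\nabla U\le c .$$
Where $\psi>0$, we have $\nabla U\notin\Theta_{b-\delta}$, so (13) gives $\langle v,\nabla U\rangle\ge b-2\delta$.

The field $\psi^2e^{-U}v$ is locally Lipschitz, and both it and its divergence decay exponentially. Its divergence therefore integrates to zero. Evaluating all functions at $V$, we get
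$$(b-2\delta)\,\mathbb E\psi^2\le\mathbb E[\psi^2\operatorname{div}v]+2\,\mathbb E[\psi\langle\nabla\psi,v\rangle]\le c\,\mathbb E\psi^2+2\Delta\sqrt{\mathbb E\psi^2}.$$
It follows that $\operatorname{rms}(V)\le R+\delta+2\Delta/(b-c-2\delta)$. Letting $\delta\to0$ yields
$$\rho(K_1)\le b\Big(R+\frac{2\Delta}{b-c}\Big).$$
At $b=c+\sqrt{2\Delta c/R}$, the right-hand side equals $(\sqrt{Rc}+\sqrt{2\Delta})^2$. ∎

## Appendix B. Proof of Theorem 1

We add a small amount of noise so that (1) and (2) become nearly equivalent. Write $\rho=\rho(K_\lambda)$, $h=\varepsilon^{-2/3}$ and $\delta=h^{-2}$. Let $S=h(\xi+\xi')$, where $\xi,\xi'$ are independent copies of a $K_1$-admissible vector. By Lemma 1(iii), the infimum of $\operatorname{rms}(S)$ over these choices is at most $2h\rho(K_1)\le8h\rho$.

Let $\nu$ be the law of $h\xi$, and let $v\in K_1$. Applying (2) to $\pm v$ shows that the distributional derivative $\partial_v\nu$ is a signed measure with $|\partial_v\nu|\le\nu/h$. Hence
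$$|\partial_v^2(\nu*\nu)|=|\partial_v\nu*\partial_v\nu|\le\delta\,\nu*\nu .$$
Let $V$ be any random vector independent of $S$, and let $\phi$ be a test function. Put $a=\mathbb E\phi(V+S)$ and $g=\mathbb E\nabla\phi(V+S)$. The function $u(t)=\mathbb E\phi(V+S+tv)$ satisfies $|u''(t)|\le\delta u(t)\le\delta e^ta$ for $t\ge0$. Since $\int_0^1(1-t)e^t\,dt<1$, Taylor's formula gives
$$\big|\mathbb E\phi(V+S+v)-a-\langle g,v\rangle\big|\le\delta a. \tag{14}$$
For the vectors in (1), the identity $\sum_jp_jv_j=0$ then gives
$$\Big|\sum_jp_j\,\mathbb E\phi(V+S+v_j)-a\Big|\le\delta a. \tag{15}$$
Define $\gamma_\pm=e^\varepsilon-1\pm(e^\varepsilon+1)\delta$. For $\varepsilon\le10^{-3}$, both numbers are positive and $|\varepsilon/\gamma_\pm-1|\le5\varepsilon^{1/3}$.

*Lower bound.* If $V$ satisfies (1), so does $V+S$. Then (14) and (15) imply $\langle g,v_r\rangle\le\gamma_+a$. By Lemma 1(i), the vector $\gamma_+(V+S)$ is $K_\lambda$-admissible. Thus $\rho\le\gamma_+(\mathcal E_\alpha+8h\rho)$, and so
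$$\varepsilon\mathcal E_\alpha\ge(1-13\varepsilon^{1/3})\rho.$$

*Upper bound.* Take $V=Z/\gamma_-$, where $Z$ is $K_\lambda$-admissible. Then $\langle g,v_r\rangle\le\gamma_-a$. Since $1+\gamma_-+\delta=e^\varepsilon(1-\delta)$, inequalities (14) and (15) show that $V+S$ satisfies (1). Thus $\mathcal E_\alpha\le\rho/\gamma_-+8h\rho$, and so
$$\varepsilon\mathcal E_\alpha\le(1+13\varepsilon^{1/3})\rho.\qquad∎$$

For Remark 1(i), suppose that $V$ satisfies (1) and has the same law as $-V$. Multiplying $\xi$ by an independent random sign preserves its admissibility and its error, so we may take $S$ symmetric. Then $\gamma_+(V+S)$ is admissible for both $\pm K_\lambda$, and hence for $\frac{1+\lambda}2K_1$. This gives
$$\tfrac{1+\lambda}2\rho(K_1)\le\gamma_+\big(\operatorname{rms}(V)+2h\rho(K_1)\big).$$
The claim follows from Theorem 1 with $\alpha=0$.

## Appendix C. Proof of Theorem 3

Let $\Pi$ be the orthogonal projection onto the vectors whose coordinates sum to zero. Here
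$$K=\operatorname{conv}\{\Pi e_j\},\qquad K_1=\{v:\textstyle\sum_jv_j=0,\ \|v\|_1\le2\}.$$

*Upper bounds.* Let $T$ have independent exponential coordinates of mean one. Shifting $T$ by $te_j$, with $t\ge0$, multiplies its density by at most $e^t$. Hence $\Pi T$ is $K$-admissible. Since $\mathbb E\|\Pi T\|_2^2=k-1$, the Euclidean bound follows.

For the $\ell_\infty$ norm, use $Z=\Pi T-\frac12(\log k)\mathbf 1$. Then
$$\|Z\|_\infty\le\tfrac12\log k+\frac1k\sum_jT_j+\big(\max_jT_j-\log k\big)_+ .$$
The last term exceeds $t$ with probability at most $e^{-t}$. Each of the last two terms therefore has second moment at most $2$, and $\rho(K)\le\frac12\log k+3$. Lemma 1(ii) gives $\rho(K_\lambda)\le(1+\sqrt\lambda)^2\rho(K)$. The resulting noise is $(1+\sqrt\lambda)(Z-\sqrt\lambda Z')$, where $Z'$ is an independent copy of $Z$.

*A divergence inequality.* Now let $Z$ be $K_1$-admissible, with finite error and a smooth density. Let $v$ be a locally Lipschitz field whose coordinates sum to zero and whose derivative grows at most linearly. Integration by parts with expanding cutoffs, together with (3), gives
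$$\mathbb E\operatorname{div}v(Z)\le\tfrac12\mathbb E\|v(Z)\|_1. \tag{16}$$

*Lower bound in $\ell_\infty$.* The claim is trivial for $k=2$, so let $q=\lfloor(k-1)/2\rfloor\ge1$. Order the coordinates of $y$ as $y_{[1]}\ge\dots\ge y_{[k]}$. For $i\le q$, define the gaps
$$s_i=y_{[i]}-y_{[i+1]},\qquad s_i'=y_{[k-i]}-y_{[k-i+1]} .$$
These are $2q$ different gaps. Put $A=\sum_is_i$ and $B=\sum_is_i'$. Let $u_i$ and $u_i'$ be the indicator vectors of the $i$ largest and the $i$ smallest coordinates. Set
$$v(y)=\frac B{A+B}\sum_{i\le q}\frac{s_i}iu_i-\frac A{A+B}\sum_{i\le q}\frac{s_i'}iu_i',$$
with $v=0$ when $A+B=0$.

An indicator vector is ambiguous only when its gap is zero, so $v$ is continuous. Its derivatives are bounded on each region of fixed order, so it is Lipschitz. Its coordinates sum to zero, and
$$\tfrac12\|v\|_1=\frac{AB}{A+B}\le\frac{A+B}4\le\tfrac12\|y\|_\infty .$$
Moving along $u_i$ increases $s_i$ at unit rate and fixes every other gap. Moving along $-u_i'$ does the same for $s_i'$. Therefore, almost everywhere,
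$$\operatorname{div}v=\sum_{i\le q}\frac1i\Big(1-\frac{Bs_i+As_i'}{(A+B)^2}\Big)\ge\log(q+1)-\frac{2AB}{(A+B)^2}\ge\log\frac k2-\frac12 .$$
By (16), $\mathbb E\|Z\|_\infty\ge2\log(k/2)-1\ge2\log k-3$.

*Lower bound in $\ell_2$.* Write $y=\Pi z$ and $\sigma^2=\mathbb E\|\Pi Z\|_2^2\le\mathbb E\|Z\|_2^2$. The field $v=y$ in (16) gives $\mathbb E\|\Pi Z\|_1\ge2(k-1)$.

Next, put $A=\sum_j(y_j)_+^2$ and $B=\sum_j(-y_j)_+^2$, and take
$$v_j=\frac{B\,(y_j)_+^2-A\,(-y_j)_+^2}{A+B},$$
with $v=0$ at $y=0$. Then $\frac12\|v\|_1=AB/(A+B)\le\frac14\|y\|_2^2$. The coordinates of $v$ sum to zero for every $y\in\mathbb R^k$, so composing with $\Pi$ does not change the trace of its derivative.

The positive and negative parts of $y=\Pi z$ each sum to $\frac12\|y\|_1$. Differentiation therefore gives
$$\operatorname{div}v=\|y\|_1-\frac{2B\sum_j(y_j)_+^3+2A\sum_j(-y_j)_+^3}{(A+B)^2}\ge\|y\|_1-\|y\|_\infty .$$
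By (16), $2(k-1)-\sigma\le\sigma^2/4$. Hence $\sigma\ge\sqrt{8k-4}-2$. ∎

## Appendix D. Proof of Theorem 4

Theorem 1 gives $\limsup\varepsilon\mathcal R_\alpha\le\rho(K_\lambda)$. For the converse, take a sequence of private mechanisms whose worst-case errors $\sigma$ satisfy $\varepsilon\sigma\to\liminf\varepsilon\mathcal R_\alpha$. Randomly permuting the records preserves the error bound. It also preserves privacy, because $\mathcal Q_\alpha$ is permutation invariant and Definition 1 is linear in the mechanism. We may therefore assume that each mechanism depends only on the histogram.

Let $p^{(s)}=\alpha\mathbf 1+\lambda e_s$. For a histogram $z$, let $P_z$ be the product prior in which $z_s$ records have law $p^{(s)}$. Under $P_z$, the mean of $WX$ is $\lambda Wz$.

Draw $z$ uniformly from the histograms of size $n$, draw the database from $P_z$, and set
$$Z:=\varepsilon(Y-\lambda Wz).$$
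The workload and norm are fixed, so
$$\operatorname{rms}(Z)\le\varepsilon\sigma+O(\varepsilon\sqrt n)=\varepsilon\sigma+o(1).$$
Along a subsequence, $Z$ therefore converges in distribution to some $Z_\infty$ with $\operatorname{rms}(Z_\infty)\le\liminf\varepsilon\mathcal R_\alpha$. It remains to show that $Z_\infty$ is $K_\lambda$-admissible.

Fix a test function $\phi$, and put $a=\mathbb E\phi(Z)$ and $g=\mathbb E\nabla\phi(Z)$. Draw $z'$ uniformly from the histograms of size $n-1$, and draw records $2,\dots,n$ from $P_{z'}$. Let $a_j$ be the mean of $\phi(\varepsilon(Y-\lambda Wz'))$ when $D_1=j$. Privacy, averaged over $z'$, gives
$$a_r\le e^\varepsilon b_s\quad\text{for all }r,s,\qquad b_s:=\alpha\sum_ja_j+\lambda a_s. \tag{17}$$

The number $b_s$ is the mean of the same quantity when the whole database is drawn from $P_{z'+e_s}$. The histogram $z'+e_s$ is uniform on $\{z:z_s\ge1\}$. Its total variation distance from the uniform law on all histograms is $(k-1)/(n+k-1)=o(\varepsilon)$. Taylor's formula thus gives
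$$b_s=\mathbb E\phi(Z+\varepsilon\lambda w_s)+o(\varepsilon)=a+\varepsilon\lambda\langle g,w_s\rangle+o(\varepsilon).$$
Since $\sum_sb_s=\sum_ja_j$, $\sum_sw_s=0$ and $\lambda>0$, we can solve for $a_r$:
$$a_r=\frac1\lambda\Big(b_r-\alpha\sum_sb_s\Big)=a+\varepsilon\langle g,w_r\rangle+o(\varepsilon).$$
Substituting both expansions into (17) yields
$$\langle g,w_r-\lambda w_s\rangle\le a+o(1).$$
In the limit, $Z_\infty$ satisfies (2) for every vector $w_r-\lambda w_s$. These vectors have convex hull $K_\lambda$, so Lemma 1(i) completes the proof. ∎
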